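# The Price of the Average Gap in Best-of-Both-Worlds Learning with Delayed Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-of-both-worlds (BoBW) learning with an undirected feedback graph on $K$ arms and arbitrary unknown delays. We give an anytime algorithm with adversarial regret $O(\sqrt{\alpha T\log(eK/\alpha)}+\Psi_T)$ and stochastic regret $O(H\log(eK)\log(eT)+\Delta_G\sigma_{\max})$. Here $\alpha$ is the independence number, $\Psi_T$ is the skipping delay term, $H$ is the largest inverse-gap weight of an independent set, $\Delta_G$ is a graph-dependent gap, and $\sigma_{\max}$ is the peak number of pending rounds. Compared with the previous guarantee, the first adversarial term becomes minimax optimal and the stochastic dependence on the horizon drops from $\log^2T$ to $\log T$. A second setting of the algorithm replaces $\Delta_G$ by $\Delta_{\rm avg}\log K/\log\log K$ on every graph, where $\Delta_{\rm avg}$ is the average gap, at the cost of one more factor $\log K$ in the learning term. This coefficient can be smaller than $\Delta_G$ by a factor of nearly $K$. We prove that the factor $\log K/\log\log K$ is necessary, even for purely stochastic algorithms.

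## 1 Introduction

A feedback graph specifies which losses an action reveals (Mannor & Shamir, 2011). When these observations are delayed, an informative action may be played many times before its first result returns, and the cost is large if that action is poor. A BoBW algorithm (Bubeck & Slivkins, 2012) has a second difficulty. It must keep observing actions that look poor, since an adversary could make them good.

Without delays, Rouyer et al. (2022) obtain stochastic regret of order $H\log^2T$. Dann et al. (2023) obtain a single $\log T$, with $\alpha/\Delta_{\min}$ in place of $H$. For delayed bandits, Schlisselberg et al. (2025) reduce the stochastic cost of delay to $\Delta_{\rm avg}\sigma_{\max}$.

The closest work is Anonymous (2026), which introduced BoBW learning with both graphs and delays. Its delay coefficient is $\Delta_G$, which it refines to a quantity $\Delta_G^\pi$. Both can exceed $\Delta_{\rm avg}$ by a factor $\Omega(K)$. That paper shows that a bound in terms of $\Delta_{\rm avg}$ must lose a doubly logarithmic factor, and it asks whether $\Delta_G^\pi$ is necessary.

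We therefore ask: *how close to the average gap can the delay coefficient be on an arbitrary graph, and can it be attained together with minimax adversarial regret and logarithmic stochastic regret?*

**Table 1.** Leading terms of pseudo-regret bounds, up to constants. $D$ is the total delay.

| | Adversarial | Stochastic: learning | Stochastic: delay |
|---|---|---|---|
| *Graphs, no delays* | | | |
| Rouyer et al. (2022) | $\sqrt{\alpha T\log K}$ | $H\log^2T$ | — |
| Dann et al. (2023) | $\sqrt{\alpha T\log K}$ | $\alpha\log K\log T/\Delta_{\min}$ | — |
| *Bandits with delays* | | | |
| Schlisselberg et al. (2025) | $\tilde O(\sqrt{KT}+\sqrt D)$ | $H\log T$ | $\Delta_{\rm avg}\sigma_{\max}$ |
| *Graphs with delays* | | | |
| Anonymous (2026) | $\sqrt{\alpha T\log(KT)}+\Psi_T$ | $H\log(KT)\log T$ | $\Delta_G\sigma_{\max}$ |
| Theorem 1(a) | $\sqrt{\alpha T\log(eK/\alpha)}+\Psi_T$ | $H\log K\log T$ | $\Delta_G\sigma_{\max}$ |
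| Theorem 1(b), $\rho\approx\log K$ | $\sqrt{\alpha T\log(eK/\alpha)}+\Psi_T$ | $H\log^2K\log T$ | $\frac{\log K}{\log\log K}\Delta_{\rm avg}\sigma_{\max}$ |
| Lower bound (Theorem 11) | | if $H\,{\rm polylog}(KT)$ | $\Omega\big(\frac{\log K}{\log\log K}\big)\Delta_{\rm avg}\sigma_{\max}$ |

**Approach.** The algorithm has three ingredients.

1. It separates exploring from waiting. It requests only as many informative plays as its current precision justifies, and fills the other rounds from a cheap *waiting distribution*.
2. It watches inactive arms at confidence level $\log K$ rather than $\log T$, and doubles their observation rates after an alarm, following Auer & Chiang (2016).
3. It never switches permanently to an adversarial algorithm. That algorithm receives a round only when its own regret bound is below the estimated regret of the stochastic one. This adapts the interleaving of FlipFlop (de Rooij et al., 2014) to partial, delayed feedback.

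**Contributions.** Theorem 1(a) is at least as strong as the main theorem of Anonymous (2026) in every term, and it improves the dependence on $T$ in both regimes. Theorem 1(b) gives an average-gap delay term on every undirected graph, which shows that $\Delta_G^\pi$ is not necessary. Theorem 11 shows that the trade-off in Theorem 1(b) is tight. It raises the known doubly logarithmic price of the average gap to $\log K/\log\log K$.

## 2 Setting and Main Result

We use the model of Anonymous (2026). A known undirected graph $G$ on $[K]$, $K\ge2$, has all self-loops, and $N(i)$ is the closed neighborhood of $i$. In round $s$ the learner plays $I_s\sim p_s$ and suffers $\ell_{s,I_s}$, where $\ell_s\in[0,1]^K$. The index $s$ and the losses of $N(I_s)$ arrive at the end of round $s+d_s$. The integer delays $d_s\ge0$ are unknown and fixed in advance. The pseudo-regret is
$$R_T=\max_i\mathbb E\sum_{s\le T}(\ell_{s,I_s}-\ell_{s,i}).$$

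Adversarial losses are fixed in advance. Stochastic loss vectors are i.i.d., and their mean $\mu$ has a unique minimizer $i^*$. The gaps $\Delta_i=\mu_i-\mu_{i^*}$ have smallest positive value $\Delta_{\min}$, maximum $\Delta_{\max}$, and average $\Delta_{\rm avg}$.

**Graph quantities.** Let $\alpha$ be the independence number, and put
$$H=\max_{I\not\ni i^*\text{ independent}}\ \sum_{i\in I}\frac1{\Delta_i},\qquad \Delta_G=\max_{I\text{ maximal independent}}\ \frac1{|I|}\sum_{i\in I}\Delta_i .$$
Note that $H\ge1/\Delta_{\min}\ge1$. Under a distribution $p$, arm $i$ is observed with probability $Q_i(p)=\sum_{j\in N(i)}p_j$.

**Delay quantities.** Round $s$ is pending at $t$ if $s\le t<s+d_s$. Let $\sigma_{\max}(t)$ be the largest number of simultaneously pending rounds up to time $t$, and let $\sigma_{\max}=\sigma_{\max}(T)$. Put
$$D(U)=\sum_{s\in[T]\setminus U}\min\{d_s,T-s\},\qquad \Psi_T=\min_{U\subseteq[T]}\big\{|U|+\sqrt{D(U)\log K}\big\}.$$

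**Waiting rules.** A waiting rule assigns to each nonempty $A\subseteq[K]$ a distribution $w_A$ on $A$. We require
$$\kappa:=\max_A\max_{i\in A}1/Q_i(w_A)\le K.$$
The *independent rule* is uniform on a maximal independent set of $G[A]$, and it has $\kappa\le\alpha$. The *uniform rule* is uniform on $A$.

**Theorem 1 (Anytime best-of-both-worlds guarantee).** *The algorithm of Section 3 takes as input only $G$, a waiting rule, and $\rho\in[2,K]$. For every such input and every $T\ge2$, its adversarial regret is*
$$R_T=O\big(\sqrt{\alpha T\log(eK/\alpha)}+\Psi_T\big).$$
*In the stochastic regime:*

*(a) With the independent rule and $\rho=2$,*
$$R_T=O\big(H\log(eK)\log(eT)+\Delta_G\,\sigma_{\max}\big).$$

*(b) With the uniform rule,*
$$R_T=O\Big(\rho H\log(eK)\log(eT)+\frac{\log K}{\log\rho}\,\Delta_{\rm avg}\,\sigma_{\max}\Big).$$

All implied constants are universal. The first adversarial term is optimal in terms of $\alpha$ and $K$: disjoint cliques of sizes $m_1,\dots,m_\alpha$ force regret $\Omega(\sqrt{T\sum_k\log(1+m_k)})$ for large $T$ (Chen et al., 2023).

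To see the gain in (b), take a clique of $K-1$ arms, one optimal and the rest with gap $1/K$, and add an isolated arm with gap $1/2$. Let every delay be $K^2$ and let $T=K^3$. Both $\Delta_G$ and $\Delta_G^\pi$ are at least $1/4$, so the earlier guarantees are of order $K^2$. Part (b) with $\rho=2$ gives $O(K\log^2K)$.

Both parts follow from one bound. As in Anonymous (2026), call $A$ *admissible* if $i^*\in A$ and $\Delta_i\le2\Delta_j$ whenever $i\in A$ and $j\notin A$. Write $\log_\rho^+=\max\{0,\log_\rho\}$.

**Proposition 2 (General waiting rules).** *Suppose that $\beta\ge\Delta_{\max}/K^2$ and that $\langle w_A,\Delta\rangle\le\beta$ for every admissible $A$. In the stochastic regime,*
$$R_T=O\Big(\rho H\log(eK)\log(eT)+\beta\sigma_{\max}\Big(1+\log_\rho^+\frac{\kappa}{\beta H}\Big)\Big).\tag{1}$$

## 3 Algorithm

A scheduler gives each round to one of two modules, the *explorer* or the *fallback*. Each module learns only from its own rounds, using the estimates
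$$\hat\ell_{s,i}=\ell_{s,i}\mathbf 1\{i\in N(I_s)\}/Q_i(p_s).$$
Simultaneous arrivals are processed one at a time, by increasing $s$. Put $\lambda=\log(2K)$ and $c=2^{17}$.

### 3.1 Blocks and the active set

The explorer groups its rounds into *blocks*. It maintains a block length $n$, the associated confidence level $L=\log(2Kn)$, a sample level $u\ge L$, and a base level $L_0$. Initially $n=1$ and $u=L_0=\lambda$.

At the first round of a block, let $N_i$ and $\hat\mu_i$ be the number and the mean of all observations of arm $i$ that the explorer has received. Set
$$[\underline\mu_i,\overline\mu_i]=\big[\hat\mu_i\pm3\sqrt{L/N_i}\big]\cap[0,1],\qquad g_i=\big[\underline\mu_i-\min_j\overline\mu_j\big]_+,\qquad \varepsilon=\sqrt{L/u},$$
with the interval $[0,1]$ when $N_i=0$. The *active set* is $A=\{i:g_i\le\varepsilon\}$. It contains the arm with the smallest upper endpoint, so it is nonempty. These quantities stay fixed during the block.

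### 3.2 Exploring while waiting

Let $J$ be a maximal independent set of $G[A]$. Let $C$ be a maximal independent set of the graph induced on the inactive arms, built greedily by increasing $g_i$, as in Rouyer et al. (2022). Every inactive arm $i$ then has a neighbor $j\in C$ with $g_j\le g_i$.

Put $q=\min_{i\in A}Q_i(w_A)$. The block is *boosted* if $nq<c\rho u$, meaning that waiting alone would not observe the active arms often enough. The block requests $m_j$ plays of arm $j$, where
$$m_j=\begin{cases}c\rho u,& j\in J\text{ and the block is boosted},\\ c\lambda/g_j^2,& j\in C,\\ 0,&\text{otherwise},\end{cases}\qquad m=\sum_jm_j.$$

### 3.3 Watching the inactive arms

A block passes through *stages* $k=0,1,\dots$. For an inactive arm $i$, define
$$\theta_i=\underline\mu_i-\frac{g_i}2,\qquad x_{k,i}=\max\Big\{\frac{2^{-k}ng_i}{64},\ 15\lambda\sum_{j\in C}\frac1{g_j}\Big\}.$$
Let $W_{k,i}$ be the sum of $\theta_i-\hat\ell_{s,i}$ over the received rounds that were played in stage $k$. The stage raises its *alarm* the first time that $W_{k,i}>x_{k,i}$ for some inactive $i$, and stage $k+1$ then begins. An alarm does not change the length of the block.

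In stage $k$ the explorer plays
$$p=f+(1-\|f\|_1)w_A,\qquad f_j=\frac{m_j}{3\max\{n,m\}}+\mathbf 1\{j\in C\}\frac{5\lambda}{g_jx_{k,j}}.$$
Each of the two parts of $f$ has mass at most $1/3$, and $g_ix_{k,i}$ increases with $g_i$. Hence
$$Q_i(p)\ge\frac13\max\Big\{q,\frac{c\rho u}{\max\{n,m\}}\Big\}\qquad(i\in A),\tag{2}$$
$$Q_i(p)\ge\max\Big\{\frac{c\lambda}{3g_i^2\max\{n,m\}},\frac{5\lambda}{g_ix_{k,i}}\Big\}\qquad(i\notin A).\tag{3}$$

### 3.4 Between blocks

After the arrivals of its last round, a block is classified as follows.

- It is *short* if $m>n$.
- It is *late* if $m\le n$ and more than $n/2$ of its rounds are pending.
- It is *successful* otherwise.

After a successful block, keep $n$ and set $u\leftarrow\max\{\rho u,nq/c\}$. After any other block, double $n$, update $L$, and set $u\leftarrow\max\{u,L\}$. If that block was late and had $L>2L_0$, then also *reset* both $u$ and $L_0$ to the new $L$. Observations are never discarded.

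An *epoch* consists of all blocks of one length. It is *delayed* if the preceding epoch ended in a late block. A *run* is a maximal sequence of blocks without a reset.

### 3.5 The fallback and the scheduler

The fallback is follow-the-regularized-leader with skipping, specified in Appendix C. In every round $t$ it proposes a distribution and a *price* $F_t>0$. Let $Z_{t,i}$ be the sum of $\ell_{s,I_s}-\hat\ell_{s,i}$ over the explorer rounds received by the end of round $t$. Round $t$ goes to the fallback if
$$F_t\le\max_iZ_{t-1,i}-64\,\sigma_{\max}(t-1),\tag{4}$$
and to the explorer otherwise.

## 4 Analysis

Fix $T$. Lemmas 3 and 5–8 are proved in Appendices A–C.

**Arrival order.** Generate $I_s$ from $p_s$ and an independent uniform seed. Reveal the seed and the loss vector of round $s$ only when its feedback is processed, and reveal the rounds still pending at $T$ last. This order is deterministic because the delays are fixed.

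No decision reads the action of a pending round. Hence $p_s$, and the module, block and stage of $s$, are known before $s$ is revealed. At that moment its seed, and its loss vector in the stochastic regime, are independent of the past. All martingales below refer to this order. Anonymous (2026, Lemma 24) uses the same observation for its fallback.

For stochastic losses and $\eta\ge0$, the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives
$$\mathbb E\big[e^{\eta(\mu_i-\hat\ell_{s,i})}\mid\text{past}\big]\le e^{\eta^2/(2Q_i(p_s))}.\tag{5}$$
Consider a running sum of at most $N$ predictably selected terms $\mu_i-\hat\ell_{s,i}$, each with $Q_i(p_s)\ge Q$. By (5) and Ville's inequality,
$$\mathbb P(\text{the sum ever exceeds }y)\le e^{-y^2Q/(2N)}.\tag{6}$$

### 4.1 One comparison for both regimes

Let $h_a=\sqrt{a(2+\log(K/a))}$. Let $F_{\rm last}$ be the price at the last fallback round up to $T$, or zero if there is none.

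**Lemma 3 (Fallback).** *For fixed losses, the expected regret against any fixed arm on the fallback rounds is at most $37\,\mathbb EF_{\rm last}$. Moreover, $F_t\le2h_\alpha\sqrt T+\Psi_T$ for every $t\le T$.*

For stochastic losses, define
$$S=\sum_{\text{explorer rounds }s\le T}\langle p_s,\Delta\rangle,\qquad Z^*=\max_{0\le t\le T}\big(\max_iZ_{t,i}-64\sigma_{\max}(t)\big)\ge0 .$$

**Lemma 4 (Scheduler).** *The adversarial bound of Theorem 1 holds. In the stochastic regime, $R_T\le\mathbb ES+37\,\mathbb EZ^*$.*

*Proof.* Let $\tau\le T$ be the last explorer round. Then (4) fails at $\tau$. At most $\sigma_{\max}+1$ explorer rounds are missing from $Z_{\tau-1,i}$, and each has $\ell_{s,I_s}-\hat\ell_{s,i}\le1$. Thus, on every path,
$$\sum_{\text{explorer rounds }s\le T}(\ell_{s,I_s}-\hat\ell_{s,i})\le F_\tau+65\sigma_{\max}+1 .$$
The expectation of the left side is the explorer's regret against $i$.

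If $j$ rounds outside a set $U$ are pending together, their ages are distinct, so $D(U)\ge j(j-1)/2$. This gives $\sigma_{\max}\le|U|+1+\sqrt{2D(U)}$, as in Anonymous (2026), and hence $\sigma_{\max}\le1+2\Psi_T$. Lemma 3 now yields the adversarial bound.

For stochastic losses, apply Lemma 3 conditionally on the loss sequence. By (4), $F_{\rm last}\le Z^*$. ∎

The rest of this section concerns stochastic losses.

### 4.2 What happens in a block

Only blocks started by round $T$ are counted. Their lengths are at most $2T$, so $L\le\bar L:=\log(4KT)$. Put
$$\mathcal R=\rho H\lambda\log(eT),\qquad n^*=8c\rho KH^2\bar L,\qquad \phi(n)=\min\big\{\rho H\bar L,\sqrt{\rho Kn\bar L}\big\}\mathbf 1\{n\le n^*\}.$$
Note that $\rho H\bar L=O(\mathcal R)$.

**Lemma 5 (Counting blocks).** *The following hold on every path.*

1. *An epoch has at most $2K$ blocks. Numbering them from zero, block $k$ has $\varepsilon^2\le\rho^{-k}$, and also $\varepsilon^2\le c\kappa L\rho^{1-k}/n$ if $k\ge1$.*
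2. *There are $O(\log(eT))$ blocks.*
3. *Summing over all blocks, $\sum_b\phi(n_b)=O(\mathcal R)$.*

A block is *accurate* if its intervals contain the means and $\Delta_i\le2\max\{\varepsilon,g_i\}$ for all $i$. In an accurate block,
$$i^*\in A,\qquad \Delta_i\le2\varepsilon\quad(i\in A),\qquad \varepsilon<g_j\le\Delta_j\le2g_j\quad(j\notin A).\tag{7}$$
In particular, $A$ is admissible. A block is *good* if it is accurate and so is the last block of the preceding epoch, if there is one. A good block is *contested* if $|A|\ge2$. These properties are determined when the block starts.

**Lemma 6 (Accuracy).** *The expected total length of the blocks that are not good is at most $10$.*

**Lemma 7 (Contested blocks).** *In a contested block:*

1. *If the block is boosted, then $\varepsilon\min\{n,m\}=O(\phi(n))$.*
2. *If the block is short, or its epoch is not delayed, then $n\le n^*$ and $\varepsilon\sqrt{n\max\{n,m\}}=O(\phi(n))$.*

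**Lemma 8 (Inactive arms).** *Condition on the start of a good block $b$. The mass that $f$ places on $C$ incurs expected regret $O(\lambda H)$ during the block. Moreover, there is a variable $E_b\ge0$ with*
$$\mathbb EE_b=O\big(\lambda H+K^{-3}\Delta_{\max}\min\{n,\sigma_{\max}^2/n\}\big)$$
*such that, at all times and for every inactive $i$,*
$$\sum_{\text{received }s\in b}(\mu_{i^*}-\hat\ell_{s,i})\le-\frac{v_b\Delta_i}4+\frac{n\Delta_i}{16}+E_b,$$
*where $v_b$ is the number of terms in the sum.*

### 4.3 The cost of waiting

**Lemma 9.** *$\mathbb ES$ satisfies the bound (1).*

*Proof.* Blocks that are not good contribute $O(1)$. In good blocks, the mass on $C$ contributes $O(\mathcal R)$ by Lemmas 5(2) and 8. The mass on $A$ incurs regret only in contested blocks. There, the requests on $J$ cost at most $2\varepsilon\min\{n,m\}$ per boosted block, for a total of $O(\mathcal R)$ by Lemmas 7(1) and 5(3).

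By (7), waiting costs at most $n\min\{\beta,2\varepsilon\}$ in a contested block. Outside delayed epochs, these costs total $O(\mathcal R)$ by Lemmas 7(2) and 5(3).

Consider a delayed epoch. By Lemma 5(1), $2\varepsilon$ falls below $\beta$ after $O(1+\log_\rho^+(\kappa\bar L/(n\beta^2)))$ blocks, and it decays geometrically afterwards. The waiting cost of the epoch is therefore at most a constant times
$$n\beta\Big(1+\log_\rho^+\frac{\kappa}{\beta H}\Big)+n\beta\log_2^+\frac{H\bar L}{n\beta}.$$
The late block preceding the epoch left more than $n/4$ rounds pending, so $n<4\sigma_{\max}$. Summing over powers of two, the first term gives the delay term of (1), and the second gives $O(H\bar L)$. ∎

### 4.4 The estimated regret stays small

**Lemma 10.** $\mathbb EZ^*=O(\mathbb ES+\mathcal R+\beta\sigma_{\max})$.

*Proof.* Put $\xi_s=\ell_{s,I_s}-\langle p_s,\mu\rangle$. Fix $t\le T$. Sums over $s$ run over the $v$ explorer rounds received by $t$, and sums over $b$ run over blocks started by $t$. Then
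$$Z_{t,i}\le S+\sum_s\xi_s+\sum_s(\mu_{i^*}-\hat\ell_{s,i}).\tag{8}$$

*Noise in contested blocks.* For a contested block $b$, consider its running sums of $\xi_s$ and of $\mu_j-\hat\ell_{s,j}$ for $j\in A$. Let $V_b\ge0$ be the largest value that any of them ever attains. Put
$$z^2=\min\{3Kn,\ 3n\max\{n,m\}/(c\rho u)\}.$$
By (2), (6), and Hoeffding's lemma for $\xi_s$, we have $\mathbb P(V_b>y)\le(K+1)e^{-y^2/(2z^2)}$, conditionally on the start of the block. Also $z\sqrt{8\lambda}\le\varepsilon\sqrt{n\max\{n,m\}}$. Integrating the tail from $z\sqrt{8\lambda}$ gives
$$V_b\le\varepsilon\sqrt{n\max\{n,m\}}+V_b',\qquad V_b'\ge0,\qquad \mathbb EV_b'\le\frac z{8K^3}\le\frac{\sqrt n}{K^2}.$$

The first terms total $O(\mathcal R)$ over the blocks covered by Lemma 7(2). In any other contested block the first term equals $n\varepsilon$, and the epoch is delayed, so $n<4\sigma_{\max}(t)$. By Lemma 5(1), these terms total at most $4n$ per epoch, and hence at most $32\sigma_{\max}(t)$.

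Every contested block has $n\le\max\{4\sigma_{\max},n^*\}$, and an epoch has at most $2K$ blocks. The sum $V'$ of all the $V_b'$ up to $T$ therefore has expectation $O(\sqrt{\sigma_{\max}}/K+H\sqrt{\rho\bar L})$. Moreover,
$$\sqrt{\sigma_{\max}}/K\le\Delta_{\max}\sigma_{\max}/K^2+1/\Delta_{\max}\le\beta\sigma_{\max}+H.$$
We conclude that
$$\sum_{b\text{ contested}}V_b\le32\sigma_{\max}(t)+O(\mathcal R)+V',\qquad \mathbb EV'=O(\mathcal R+\beta\sigma_{\max}).\tag{9}$$

*A suboptimal arm $i$.* We bound the contribution of each block to the last sum in (8).

- If the block is good and $i$ is inactive, use Lemma 8.
- If the block is good and $i$ is active, it is contested and contributes at most $-v_b\Delta_i+V_b$.
- Any other block contributes at most $-v_b\Delta_i/4+2n_b$.

Each block is at most twice as long as its predecessor, so $\sum_bn_b\le3(v+\sigma_{\max}(t))$. Therefore
$$Z_{t,i}\le S+\Big(\sum_s\xi_s-\frac{v\Delta_{\min}}{16}\Big)+\sigma_{\max}(t)+\sum_{b\text{ contested}}V_b+\sum_{b\text{ good}}E_b+2\sum_{b\text{ not good}}n_b .$$
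By Hoeffding's lemma, the exponential of $\Delta_{\min}/2$ times the bracket is a supermartingale. The supremum of the bracket thus has expectation at most $2/\Delta_{\min}\le2H$. By Lemmas 5 and 8, the variables $E_b$ have total expectation $O(\mathcal R+\Delta_{\max}\sigma_{\max}/K^2)$.

*The optimal arm.* The last two sums in (8) receive at most $2V_b$ from a contested block, and at most $2n_b$ from a block that is not good. The remaining blocks have $A=\{i^*\}$, so $p_{s,i^*}\ge1/3$. In them, $|\ell_{s,I_s}-\hat\ell_{s,i^*}|$ is at most $3$, and it is at most $3(1-p_{s,i^*})$ when $I_s=i^*$. Their contribution is therefore a martingale whose increments have conditional variance at most
$$18(1-p_{s,i^*})\le18H\langle p_s,\Delta\rangle.$$
By Doob's inequality, its supremum has expectation at most $2\sqrt{18H\,\mathbb ES}=O(H+\mathbb ES)$.

In both cases, (9) shows that the coefficient of $\sigma_{\max}(t)$ is at most $64$. All other terms are bounded by variables that depend on neither $t$ nor $i$. Taking expectations and using Lemma 6 proves the claim. ∎

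### 4.5 Proofs of the main results

Lemmas 4, 9 and 10 prove Proposition 2 and the adversarial part of Theorem 1. It remains to choose $\beta$. The elementary comparisons below also appear in Anonymous (2026).

*Part (a).* Let $A$ be admissible, and extend the support of $w_A$ to a maximal independent set of $G$. Every added arm lies outside $A$, so its gap is at least $\langle w_A,\Delta\rangle/2$. Also $\Delta_G\ge\Delta_{\max}/K$. Thus $\beta=2\Delta_G$ is valid.

Cauchy–Schwarz on a maximum independent set gives $\alpha\Delta_GH\ge(\alpha-1)^2$. If $\alpha=1$, then $\Delta_GH\ge1$. In both cases $\Delta_GH\ge\alpha/4$, so $\kappa/(\beta H)\le2$.

*Part (b).* For admissible $A$, every arm outside $A$ has gap at least half the average gap of $A$. Thus $\beta=2\Delta_{\rm avg}$ is valid. Since $\beta H\ge2(K-1)/K\ge1$, we have $\kappa/(\beta H)\le K$. ∎

Proposition 2 also recovers the refined delay terms of Anonymous (2026). With the uniform rule, $\kappa/(\beta H)\le2$ under bandit and full-information feedback, so the delay term is $O(\Delta_{\rm avg}\sigma_{\max})$ there. Next, average the independent rule over a uniformly random greedy order. For this rule, the larger of $\alpha/(16H)$ and $\max_{A\text{ admissible}}\langle w_A,\Delta\rangle$ is by definition $\Delta_G^\pi$. It is a valid $\beta$, because $w_{[K]}$ gives each arm mass at least $K^{-2}$. The delay term is then $O(\Delta_G^\pi\sigma_{\max})$.

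## 5 The Price of the Average Gap

**Theorem 11 (Lower bound).** *Let $\Lambda\ge\max\{2,\log K\}$, $\Gamma\ge0$, and $T\ge K$. There are a graph on $K$ vertices and a constant delay with the following property. If an algorithm, even one that knows $T$ and the delay, satisfies*
$$R_T\le\Lambda H+\Gamma\Delta_{\rm avg}\sigma_{\max}$$
*on every stochastic instance, then*
$$\Gamma\ge\frac{\log K}{324\log\Lambda}-1 .$$

Take $T=K$ large and $\log^3K\le\Lambda\le K$. Theorem 1(b) with $\rho=\Lambda/\log^2K$ has learning term $O(\Lambda H)$ and $\Gamma=O(\log K/\log\Lambda)$. The trade-off is therefore tight throughout this range. For polylogarithmic $\Lambda$ in this range, the optimal factor is $\Theta(\log K/\log\log K)$.

The proof hides one arm among groups of decoys at geometrically spaced gaps. Pyramids of this kind appear in Tao et al. (2019). Treating a constant delay as a sequence of batches follows Anonymous (2026).

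*Proof.* Put $r=\lceil32\Lambda^3\rceil\le\Lambda^9$ and $M=\lfloor\log K/(3\log r)\rfloor\le\Lambda$. It suffices to show that $\Gamma\ge(M-4)/12$, so assume $M\ge5$. Let
$$\delta=r^{-M}/4,\qquad \varphi_k=r^{M+1-k}\delta\quad(1\le k\le M),\qquad d=\lceil2M\Lambda\rceil/\delta^2 .$$
Every delay equals $d$. Since $Md\le48\Lambda^3r^{2M}\le r^{3M}\le K\le T$, we have $\sigma_{\max}=d$.

*Instances.* For each $k$, the graph has a group of $\varphi_k/\delta$ isolated arms with mean $1/2+\varphi_k$. It has one more isolated arm $v$. The isolated arms number at most $2r^M$ and have independent Bernoulli losses. The other arms form a clique with deterministic losses, equal to $1/2$ for one arm and $1/2+\delta$ for the rest.

In instance $k\ge1$, arm $v$ has mean $1/2+\varphi_k$. In instance $0$ it has mean $1/2-\delta$. Each group, the arm $v$, and the clique contribute at most $1/\delta$ to $H$. In all instances, therefore,
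$$H\le2M/\delta,\qquad \Delta_{\rm avg}\le2\delta+r^M/K\le3\delta .$$
Suppose that $\Gamma<(M-4)/12$. Then in all instances
$$R_T\le(1+3\Gamma)\delta d<M\delta d/4\le M^2\Lambda/\delta.\tag{10}$$

*Symmetry.* Relabel the isolated arms uniformly at random before running the algorithm. This preserves its guarantee. Let $N_k$ count the plays of $v$ in the first $kd$ rounds. In instance $k$, arm $v$ is exchangeable with $\varphi_k/\delta$ arms of gap $\varphi_k$, so (10) gives $\mathbb E_kN_M\le M^2\Lambda/\varphi_k^2$. Put $a_0=0$ and $a_k=4M^3\Lambda/\varphi_k^2$. By Markov's inequality, the event
$$\mathcal B_k=\{N_{k-1}\le a_{k-1},\ N_k>a_k\}$$
satisfies $\mathbb P_k(\mathcal B_k)\le1/(4M)$.

*Change of measure.* Generate the losses of successive plays of $v$ from an i.i.d. sequence. Decisions up to round $kd$ use only feedback from the first $(k-1)d$ rounds. Hence $\mathcal B_k$ is determined by the first $\lfloor a_{k-1}\rfloor$ entries of this sequence, together with independent variables whose law is the same in all instances.

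Each entry has relative entropy at most $(2\varphi_k)^2/(3/16)\le32\varphi_k^2$ between instances $0$ and $k$. Pinsker's inequality gives
$$\mathbb P_0(\mathcal B_k)\le\frac1{4M}+4\varphi_k\sqrt{a_{k-1}}\le\frac1{4M}+\frac{8\sqrt{M^3\Lambda}}r\le\frac1{2M}.$$

If $N_M>a_M$, then some $\mathcal B_k$ occurs. Thus, with probability at least $1/2$ in instance $0$,
$$N_M\le a_M\le\delta^{-2}\le Md/2.$$
Every arm other than $v$ has gap at least $\delta$ in that instance. So $R_T\ge M\delta d/4$, which contradicts (10). ∎

The two parts of Theorem 1 use different waiting rules, and no algorithm can attain the better of their delay terms on every instance.

**Proposition 12.** *For $K=k^2+k$ with $k\ge2$, there is a graph on which every algorithm, for every constant delay $d$ and $T=d$, has an instance with $H\le K$ and*
$$R_T\ge\tfrac14\sqrt K\,\min\{\Delta_G,\Delta_{\rm avg}\}\,\sigma_{\max}.$$

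*Proof.* Take two parts, one consisting of $k$ isolated arms and the other a clique of $k^2$ arms. No feedback arrives by round $T$. Hence one part receives at least $d/2$ plays in expectation, whatever the losses are. Give its arms loss $1$. In the other part, give one arm loss $0$ and the rest loss $1/k$.

Then $R_T\ge d/2$ and $H\le K$. If the clique has loss $1$, then $\Delta_G\le2/(k+1)$. Otherwise $\Delta_{\rm avg}\le2/(k+1)$. Finally, $k+1\ge\sqrt K$. ∎

## 6 Related Work

**Delayed feedback.** Zimmert & Seldin (2020) combine Tsallis and Shannon entropies with skipping for adversarial bandits. György & Joulani (2021) give a one-sided comparison for delayed exponential weights. Our fallback uses both ideas. Schlisselberg et al. (2025) obtain the average gap for bandits by eliminating arms roughly in order of their gaps, which is the origin of admissibility.

**Feedback graphs.** Eldowa et al. (2023) prove the rate $\sqrt{\alpha T\log(eK/\alpha)}$ for adversarial losses without delays. We use their approach to tuning the Tsallis exponent, as well as their variance inequality. Exploration driven by lower confidence bounds on gaps appears in Seldin & Lugosi (2017) for bandits and in Rouyer et al. (2022) for graphs.

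**Combining algorithms.** FlipFlop (de Rooij et al., 2014) and SMART (Banerjee et al., 2024) compare the observed regret of an aggressive algorithm with the guarantee of a safe one under full information. Our scheduler compares an importance-weighted estimate instead. Controlling that estimate with few observations is the purpose of Lemmas 8 and 10.

## 7 Conclusion

With delayed graph feedback, the minimax graph term in the adversarial regret is compatible with a single factor $\log T$ in the stochastic regret. The average gap is attainable as the delay coefficient on every undirected graph, at a worst-case price of $\Theta(\log K/\log\log K)$.

Our guarantees concern pseudo-regret, oblivious losses and delays, and a unique optimal arm. We have not optimized constants. Under bandit feedback, our learning term exceeds that of Schlisselberg et al. (2025) by a factor $\log K$. The lower bound uses graphs with large independence number, so the price for bounded $\alpha$ is not determined here.

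## A Blocks and Gap Estimates

We use three facts about the update rules:
$$m\le c\rho Ku\ \text{ always},\qquad c\rho u\le n\ \text{ unless the block is short},\qquad \frac n{c\kappa}\le u\le\frac nc\ \text{ after a success}.\tag{11}$$
The first holds because $\lambda/g_j^2\le L/\varepsilon^2=u$ for $j\in C$. For the second, a boosted block has $c\rho u\le m\le n$, and any other block has $c\rho u\le nq\le n$. The third follows from the second and the update of $u$.

### A.1 Proof of Lemma 5

*Part 1.* All blocks of an epoch except the last are successful. So block $k$ has $u\ge\rho^kL$, and it has $u\ge\rho^{k-1}n/(c\kappa)$ if $k\ge1$. This gives both bounds on $\varepsilon$. By (11), block $k\ge1$ can succeed only if $\rho^k\le\kappa\le K$. The epoch thus has at most $2+\log_2K\le2K$ blocks.

*Part 2.* There are $O(\log(eT))$ epochs, each with at most one unsuccessful block. Within a run, $u\ge1$ is nondecreasing and at least doubles at every success. A run with last length $n$ therefore has at most $\log_2n$ successes.

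By the reset condition, a completed run with first length $n_0$ has last length $n>2Kn_0^2$. The logarithms of the last lengths thus at least double from one completed run to the next. Their sum is $O(\log(eT))$.

*Part 3.* Put $n_*=\rho H^2\bar L/K^3$. By Part 1, the blocks with $n\le n_*$ contribute
$$O\big(K\sqrt{\rho Kn_*\bar L}\big)=O(\rho H\bar L).$$

The range $(n_*,n^*]$ has ratio $8cK^4$, so it contains $O(\lambda)$ epochs. It meets $O(1)$ runs, because a completed run multiplies the length by more than $2K$. After any success in this range, $u$ lies in $[n_*/(cK),n^*]$ by (11). Each run therefore has $O(\lambda)$ successes in the range.

Together with Part 2, this shows that the range contains $O(\min\{\lambda,\log(eT)\})$ blocks. Each contributes at most $\rho H\bar L$. Since $\bar L=O(\lambda+\log(eT))$, the total is $O(\mathcal R)$. ∎

### A.2 Proof of Lemma 6

*Concentration.* Let $X_i$ be the sum of $Q_i(p_s)$ over the received explorer rounds. Call a block *regular* if, at its start, its intervals contain the means and $N_i\ge X_i/2-17L$ for all $i$.

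In arrival order, the successive observations of an arm are i.i.d., and $e^{X_i/2-N_i}$ is a supermartingale. By Lemma 5(1), at most $4Kn$ explorer rounds precede any block of length $n$. By Hoeffding's and Ville's inequalities, the probability that some block of length $n$ is irregular is at most
$$8K^2ne^{-18L}+Ke^{-17L}\le3e^{-16L}.$$

We show below that a block $b$ of level $L$ is accurate whenever it and all earlier blocks of level at least $L/8$ are regular. Given this, an epoch contains an inaccurate block with probability at most $4e^{-2L}$. It contains a block that is not good with probability at most $20e^{-2L}$. Its total length is at most $2Kn=e^L$, and $20\sum_ne^{-L}\le10$. This proves the lemma.

*Step 1: the level grows slowly.* Suppose a block of length $n'$ and level $L'$ is not short. Then $cL'\le n'$ by (11). Up to the next block that is not short, writing $y=n/n'$, we have
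$$u\le\max\{n'/c,\ L'+\log y\}\le(n'/c)(1+\log y)\le2\sqrt y\,n'/c .$$
A short block in this stretch has $n<m\le cK^2u$, which forces $y<4K^4$. Hence every block up to and including the next one that is not short has $y<8K^4$. Its level is at most $L'+4\lambda$.

*Step 2: successes supply observations.* At least $n/2$ rounds of a successful block have been received when it ends. By (2), it adds at least $cu_{\rm new}/6$ to $X_i$ for each active arm, where $u_{\rm new}$ is the updated value of $u$. By (3), it adds at least $c\lambda/(6g_i^2)$ for each inactive arm. If the block is regular, then $g_i\le\Delta_i$.

*Step 3: every arm has enough observations.* If $b$ has $\varepsilon=1$, its accuracy follows from its regularity. So suppose that $\varepsilon<1$. A run has $u=L$, and hence $A=[K]$, up to and including its first successful block. The run of $b$ has therefore already had a success.

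Let $\mathcal W$ consist of the successful blocks of this run that precede $b$ and have level at least $L/8$. Fix an arm $i$ and put $\delta_i=\max\{\varepsilon,\Delta_i\}\le1$. We claim that
$$X_i\ge cL/(96\delta_i^2).\tag{12}$$

Suppose first that $i$ is active in some block of $\mathcal W$. Let $b_1$ be the last such block. Let $b_2$ be the next successful block, or $b$ itself if there is none before $b$. If $b_2\ne b$, then $i$ is inactive in the regular block $b_2$, so $\varepsilon_{b_2}<\Delta_i$. In either case, $\varepsilon_{b_2}\le\delta_i$ and $\varepsilon_{b_2}<1$. The latter means that $u_{b_2}>L_{b_2}$, so $u_{b_2}$ is still the value set by $b_1$. Step 2 gives
$$X_i\ge cu_{b_2}/6\ge cL/(48\delta_i^2).$$

Suppose instead that $i$ is active in no block of $\mathcal W$. Then the first success of the run has level below $L/8$, so $\lambda\le L_0<L/8$. Every late block of the run before $b$ had level at most $2L_0<L/4$, since it caused no reset.

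List the blocks of the run before $b$ that are not short, followed by $b$. Their levels start below $L/4$ and reach $L$, in steps of at most $4\lambda$ by Step 1. Those before $b$ with level at least $L/4$ are successful. Hence
$$|\mathcal W|\ge\frac{3L}{16\lambda}-1\ge\frac L{16\lambda}.$$
Each block of $\mathcal W$ adds at least $c\lambda/(6\Delta_i^2)$ to $X_i$, which proves (12).

*Step 4: accuracy.* By regularity, (12) and $c=2^{17}$, we have $N_i\ge576L/\delta_i^2$. The interval of arm $i$ thus has radius at most $\delta_i/8$. Applying this to $i$ and to $i^*$ gives
$$g_i\ge\Delta_i-\delta_i/4-\varepsilon/4.$$
If $\Delta_i>\varepsilon$, then $g_i\ge\Delta_i/2$, as required. ∎

## B Active and Inactive Arms

### B.1 Proof of Lemma 7

Consider any accurate block with $\varepsilon\ge1/(4H)$. By (7), $|J|\le1+2H\varepsilon\le6H\varepsilon$ and $\sum_{j\in C}1/g_j\le2H$. Therefore
$$\varepsilon m\le\frac{c\rho L|J|}\varepsilon+c\lambda\sum_{j\in C}\frac1{g_j}\le8c\rho H\bar L.\tag{13}$$
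A contested block has a suboptimal active arm, so $\varepsilon\ge1/(2H)$ and $u\le4H^2L$. Hence, in a contested block,
$$n\le2c\rho Ku\quad\Longrightarrow\quad n\le n^*\ \text{ and }\ n\varepsilon\le\sqrt{2c\rho Kn\bar L}.\tag{14}$$

A boosted block has $n<c\rho u/q\le c\rho Ku$. Part 1 follows from (13) and (14).

A short block has $n<m\le c\rho Ku$. Thus $n\le n^*$ and $\varepsilon\sqrt{nm}\le\min\{\varepsilon m,\sqrt{c\rho Kn\bar L}\}$. With (13), this proves Part 2 for short blocks.

Finally, suppose that the block is not short and its epoch is not delayed. The first epoch consists of a single short block. So there is a preceding epoch, and it ended in a short block, which is accurate by goodness. Denote the quantities of that block by primes.

We have $n<2m'$, $u\ge u'$ and $L\le2L'$, so $\varepsilon'\ge\varepsilon/2\ge1/(4H)$. By (13),
$$n\varepsilon\le4m'\varepsilon'\le32c\rho H\bar L.$$
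Also $n<2m'\le2c\rho Ku$, so (14) applies. ∎

### B.2 Proof of Lemma 8

Since $\underline\mu_i=g_i+\min_j\overline\mu_j$ for an inactive arm $i$, accuracy gives
$$\mu_{i^*}+\Delta_i/4\le\theta_i\le\mu_i-g_i/2.\tag{15}$$
For the analysis, continue each sum $W_{k,i}$ until all rounds of its stage have been revealed, even after the stage or the block has ended.

*Alarms are rare.* By (3), (5) and (15), the process $\exp(5\lambda W_{k,i}/x_{k,i})$ is a supermartingale. Given its start, a stage therefore raises its alarm with probability at most
$$\pi_0:=Ke^{-5\lambda}=1/(32K^4).$$
Stage $k$ is entered with probability at most $\pi_0^k$, and it raises its alarm with probability at most $\pi_0^{k+1}$.

*Regret.* By (7), $\sum_{j\in C}\Delta_j/g_j^2\le4H$. In stage $k$, each $j\in C$ has $f_j\le(c+320\cdot2^k)\lambda/(ng_j^2)$. The expected regret of this mass over the $n$ rounds is $O(\lambda H\sum_k2^k\pi_0^k)=O(\lambda H)$.

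*Arrivals after an alarm.* Write $x=x_{k,i}$. The increments of $W_{k,i}$ are at most one, so $W_{k,i}\le x+1$ up to and including the alarm. No round joins the stage afterwards, and at most $\sigma_{\max}$ of its rounds remain unprocessed.

Let $Y_{k,i}\ge0$ be the largest later increase of $W_{k,i}$ over its value at the alarm, with $Y_{k,i}=0$ if there is no alarm. Condition on the history at the alarm. The supermartingale above gives
$$\mathbb EY_{k,i}\le x\le ng_i+30\lambda H.$$
Since $1/Q_i\le g_ix$, inequality (6) gives $\mathbb P(Y_{k,i}>y)\le\exp(-y^2/(2\sigma_{\max}g_ix))$, with $Y_{k,i}=0$ if $\sigma_{\max}=0$. Hence
$$\mathbb E(Y_{k,i}-x)_+\le\frac{\mathbb EY_{k,i}^4}{x^3}\le\frac{8\sigma_{\max}^2g_i^2}x\le\frac{2^{k+9}g_i\sigma_{\max}^2}n .$$
Combining the two bounds,
$$\mathbb E(Y_{k,i}-x)_+\le30\lambda H+2^{k+9}\Delta_{\max}\min\{n,\sigma_{\max}^2/n\}.\tag{16}$$

*Summing over stages.* Define
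$$E_b=\sum_{k\text{ entered}}\Big(60\lambda H+1+\sum_{j\notin A}(Y_{k,j}-x_{k,j})_+\Big).$$
Weighting (16) by $\pi_0^{k+1}$ and summing over arms and stages gives the stated bound on $\mathbb EE_b$.

At all times, $W_{k,i}\le2x_{k,i}+1+(Y_{k,i}-x_{k,i})_+$. Also $2x_{k,i}\le2^{-k}ng_i/32+60\lambda H$. Therefore $\sum_kW_{k,i}\le n\Delta_i/16+E_b$. The first inequality of (15) completes the proof. ∎

## C The Fallback

### C.1 Definition

For $a\in[1,K]$, put $\gamma_a=1/(2+\log(K/a))$, so that $h_a=\sqrt{a/\gamma_a}$. Define
$$\Phi_a(p)=\frac{a^{1-\gamma_a}}{h_a\gamma_a(1-\gamma_a)}\Big(K^{\gamma_a}-\sum_jp_j^{1-\gamma_a}\Big).$$
Since $\gamma_a\le1/2$ and $(K/a)^{\gamma_a}\le e$, we have $0\le\Phi_a\le2eh_a$. The function $h_a$ increases with $a$, and $h_{a/2}\le0.83\,h_a$ for $a\ge2$.

The fallback stores a counter $k$, a total wait $\Sigma$, and a vector $\hat L$, all initially zero. It also stores a guess $\hat\alpha$, initially one, and a set $\mathcal P$ of its pending rounds, each with an *age*. It forms a proposal by the following tentative steps.

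1. Increase $k$ and every age in $\mathcal P$ by one. Increase $\Sigma$ by $|\mathcal P|$, and put $B=\sqrt{\Sigma/\log K}$.
2. Let $p$ minimize $\langle p,\hat L\rangle+\psi(p)$ over the simplex, where
$$\psi(p)=\sqrt k\sum_{a\in\{1,2,4,\dots,\hat\alpha\}}\Phi_a(p)+B\Big(\log K+\sum_jp_j\log p_j\Big).$$
3. Build a maximal independent set $\mathcal I$ greedily, by decreasing $p_j^{\gamma_{\hat\alpha}}/Q_j(p)$. If $|\mathcal I|\ge2\hat\alpha$, double $\hat\alpha$ and return to step 2.
4. Propose $p$ at the price $F_t=h_{\hat\alpha}\sqrt k+\sqrt{\Sigma\log K}$.

Step 3 keeps $\hat\alpha\le\alpha$. If the round goes to the explorer, the tentative changes are undone. Otherwise they are kept, the rounds of age greater than $B$ are *skipped* and removed from $\mathcal P$, and the current round joins $\mathcal P$ with age zero. When the feedback of some $s\in\mathcal P$ arrives, $\hat\ell_s$ is added to $\hat L$ and $s$ leaves $\mathcal P$.

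### C.2 Proof of Lemma 3

The outline follows the skipping analyses of Zimmert & Seldin (2020), György & Joulani (2021), and Anonymous (2026). We give the details because the regularizer is different and the rounds are selected adaptively.

*The price.* At any proposal, $\Sigma$ is the sum of the current or final ages of all earlier fallback rounds. The age of round $s$ is at most $\min\{d_s,T-s,B+1\}$. Hence $y=\sqrt{\Sigma\log K}$ satisfies, for every $U\subseteq[T]$,
$$y^2\le D(U)\log K+|U|(y+\log K).$$
It follows that $y\le|U|+\sqrt{D(U)\log K}+\sqrt{T\log K}$. Since $\log K\le h_\alpha^2$, we obtain $F_t\le2h_\alpha\sqrt T+\Psi_T$.

In the rest of the proof, $t$ and $s$ range over fallback rounds, and unindexed quantities refer to the last of them.

*Skipped rounds.* List the final ages of the skipped rounds as $y_1,y_2,\dots$ in order of skipping, with partial sums $Y_j$. The skipping rule gives $y_j>\sqrt{Y_j/\log K}$. Thus $\sqrt{Y_j}-\sqrt{Y_{j-1}}>1/(2\sqrt{\log K})$, and at most $2\sqrt{\Sigma\log K}$ rounds are skipped. Each costs at most one.

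Let $\chi_t$ indicate that $t$ is not skipped by time $T$, and put $\tilde\ell_t=\chi_t\hat\ell_t$. In arrival order, $\chi_t$ is known before the seed of $t$ is revealed. The expected regret against $i$ on the unskipped rounds therefore equals $\mathbb E\sum_t\langle p_t-e_i,\tilde\ell_t\rangle$.

*The leader.* Let $p_t^+$ minimize $\langle p,\sum_{s\le t}\tilde\ell_s\rangle+\psi_t(p)$. The regularizers are nonnegative and nondecreasing in $t$, so the minimum value grows by at least $\langle p_t^+,\tilde\ell_t\rangle$ at step $t$. Comparing the last minimum with $e_i$ gives
$$\sum_t\langle p_t^+-e_i,\tilde\ell_t\rangle\le\psi(e_i)\le33h_{\hat\alpha}\sqrt k+\sqrt{\Sigma\log K}.\tag{17}$$

*Stability.* Up to a constant, $\psi_t(p)=\sum_j\zeta(p_j)$, where $\zeta'$ is increasing and concave with $\zeta'(0+)=-\infty$. Writing $a=\hat\alpha_t$ and $\gamma=\gamma_a$,
$$\zeta''(x)\ge\max\big\{\sqrt{k_t}\,a^{1-\gamma}x^{-1-\gamma}/h_a,\ B_t/x\big\}.$$

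Let $\mathcal P_t$ be the set $\mathcal P$ in step 1 of round $t$. The vector $z=\sum_{s\le t}\tilde\ell_s-\hat L_t$ satisfies
$$0\le z\le\hat\ell_t+\sum_{s\in\mathcal P_t}\hat\ell_s.$$
The optimality conditions read $\zeta'(p^+_{t,j})=\zeta'(p_{t,j})-z_j+\nu$ for a scalar $\nu$. We have $\nu\ge0$, since otherwise every coordinate would decrease. Concavity of $\zeta'$ then gives
$$p_{t,j}-p_{t,j}^+\le z_j/\zeta''(p_{t,j}).$$

Given the feedback received before round $t$, the seeds of $t$ and of the rounds in $\mathcal P_t$ are independent and uniform. Using $\tilde\ell_t\le\hat\ell_t$, the conditional expectation of $\langle p_t-p_t^+,\tilde\ell_t\rangle$ is therefore at most
$$\frac{h_a}{\sqrt{k_t}\,a^{1-\gamma}}\sum_j\frac{p_{t,j}^{1+\gamma}}{Q_j(p_t)}+\frac{|\mathcal P_t|}{B_t},\tag{18}$$
where the last term is zero if $\mathcal P_t$ is empty.

We bound the sum as in Eldowa et al. (2023, Lemma 1). By the greedy order, the arms first covered by $v\in\mathcal I$ contribute at most
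$$\frac{p_{t,v}^\gamma}{Q_v(p_t)}\sum_{j\in N(v)}p_{t,j}=p_{t,v}^\gamma.$$
By concavity, the whole sum is at most $|\mathcal I|^{1-\gamma}\le2a^{1-\gamma}$. The terms (18) thus total at most $4h_{\hat\alpha}\sqrt k+2\sqrt{\Sigma\log K}$ on every path.

Adding (17) and the cost of the skipped rounds bounds the expected regret by
$$\mathbb E\big[37h_{\hat\alpha}\sqrt k+5\sqrt{\Sigma\log K}\big]\le37\,\mathbb EF_{\rm last}.\qquad∎$$
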